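# The Error-Correcting Capacity of Stochasticity in Discrete Diffusion under Random Model Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic transitions are believed to correct the errors of a discrete diffusion model. The usual explanation is contraction, whose worst-case guarantee deteriorates exponentially with the sequence length $D$. We prove error correction for every data distribution through a different mechanism: a random trajectory averages the network over many inputs. We consider frozen random errors that are unbiased, are weakly dependent across output positions, and decorrelate when a $1/k$ fraction of the input changes. Time discretization is excluded.

For uniform corruption with bounded, log-symmetric, Gaussian-driven score errors, a fixed vocabulary and a fixed time interval, the worst-case ratio of output KL error to model error at stochasticity level $0\le\nu\le k$ is $\Theta\big((1+\nu)^2/(1+k\nu)\big)$. Redundant transitions therefore gain a factor of order $k$ over the discrete probability flow.

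For masking, with errors that are independent across positions and have relative variance $v\le k/1000$, a random unmasking order has expected KL error $O(vD/k^2)$. For $v\le1$, no remasking schedule chosen independently of the network and the tokens improves this worst-case rate. Finally, suppose every prediction has mean KL error $\varepsilon$, $v$ is bounded and $k\to\infty$. Then the best network-independent order with $r$ nats of entropy per token leaves $(\varepsilon-r)_++o(1)$ nats of error per token.

## 1 Introduction

A discrete diffusion model can be sampled in many ways that agree when the network is exact [2–6]. With a learned network they disagree, and the amount of randomness in the sampler affects the quality of its output. We ask how much model error a given amount of randomness removes.

Yuan, Jeong and Aghazadeh [1] attribute the benefit to *redundant transitions*, which move equal mass in both directions between two states. They prove that such transitions contract earlier errors, mainly for a single token. For $D$ tokens, their bound on the contraction coefficient becomes $1-(1-\eta)^D$, where $\eta$ is the one-token coefficient. They observe that data such as $\{AA\cdots A,\,BB\cdots B\}$ make this loss unavoidable. Their analysis also compares upper bounds, so it neither separates two samplers nor identifies the best level of stochasticity.

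A second difficulty is the size of the error. A network with constant error per token has total error of order $D$, and path-space guarantees such as [7] pass all of it to the output.

Some assumption is necessary to do better. If the network is the exact denoiser of a different distribution, every marginal-preserving sampler returns that distribution. Contraction arguments place their assumption on the data. We leave the data arbitrary and, as in channel coding, model the errors as random. The network is drawn once and then frozen, so repeating a query returns the same mistake. Its *roughness* $k$ measures how quickly the mistakes change with the input.

In this model, the probability of an output is a sum over the trajectories that reach it. When those trajectories are spread out, their errors cancel, even if the sampler never moves between modes. We treat continuous-time samplers and samplers that reveal one token at a time, and we obtain three results under Assumptions 2.1 and 2.2.

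- **Redundant transitions.** Under uniform corruption, we bound the output error by the autocorrelation of the model error along a trajectory. The bound holds for all data and all vocabulary sizes (Theorem 3.3). For a fixed vocabulary and time interval, we determine the worst-case dependence on the stochasticity level $0\le\nu\le k$ up to constants (Theorem 3.4).
- **Random order.** Under masking, errors of variance $v\le k/1000$ leave output error $O(vD/k^2)$ (Theorem 3.6). This can tend to zero while the model error grows linearly in $D$. For $v\le1$, oblivious remasking cannot improve the worst-case rate, and it can cancel the gain (Theorem 3.7).
- **Capacity.** Under masking, for homogeneous errors of bounded variance and $k\to\infty$, one nat of entropy in a network-independent order corrects exactly one nat of model error (Theorem 4.1).

## 2 Background

Let $p$ be any distribution on $[S]^D$ with $S\ge2$, and let $d$ denote Hamming distance. We write $x\sim_i y$ if $x$ and $y$ differ exactly at position $i$. The errors have a correlation length $\ell\in[1,D]$, and their roughness is $k=D/\ell$. The output law of the sampler for a fixed network is $q$. In expressions such as $\mathbb E\,\mathrm{KL}(q\|p)$, the divergence is computed first and then averaged over networks.

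**Uniform corruption.** Each token is resampled uniformly at rate one, which gives marginals $p_t$ and scores $s_t(x,y)=p_t(y)/p_t(x)$. Given the other tokens, every symbol has probability at least $(1-e^{-t})/S$. Hence

$$
\frac1S\sum_{y\sim_i x}s_t(x,y)\le\frac1{1-e^{-t}}\le1+\frac1t. \tag{1}
$$

**Levels of stochasticity.** Given a learned score $\hat s$, the sampler at level $\nu\ge0$ jumps between neighbors at rates

$$
\hat R_t(x,y)=\tfrac1S f_\nu\big(\hat s_t(x,y)\big),\qquad f_\nu(u)=(u-1)_++\nu\min(u,1). \tag{2}
$$

The first term is the Discrete Probability Flow (DPF) [4]. The second adds redundant transitions, which satisfy detailed balance when the score is exact [1, 5]. The choice $\nu=1$ gives the usual reverse process. The function $f_\nu$ is $\Lambda$-Lipschitz, where $\Lambda=\max(1,\nu)$.

The sampler starts from $p_T$ and runs backward to a stopping time $\delta\in(0,T)$. Its target is $p_\delta$.

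**Assumption 2.1 (Random score errors).** The learned score is $\hat s_t(x,y)=s_t(x,y)\,\varphi_t(G_t(x,y))$, with all objects measurable in $t$, and the following conditions hold.

1. The variables $G_t(x,y)$ are jointly Gaussian with standard marginals. The map $\varphi_t:\mathbb R\to[\frac12,2]$ is $\sigma_t$-Lipschitz, and $\sigma_t$ is bounded.
2. The multiplier $\xi=\varphi_t(G_t(x,y))$ is *log-symmetric*: $\mathbb E F(\xi)=\mathbb E[\xi F(1/\xi)]$ for all bounded $F$.
3. For $x\sim_i y$, $x'\sim_j y'$ and all times $t,u$,
$$
\big|\mathrm{Corr}\big(G_t(x,y),G_u(x',y')\big)\big|\le B_{ij}\,e^{-d(x,x')/\ell},\qquad\text{where }\sum_jB_{ij}\le B .
$$

Condition 2 implies $\mathbb E\xi=1$. It holds, for example, for a mean-one lognormal conditioned to lie in $[\frac12,2]$. Condition 3 allows the same error to persist at all times.

We measure the model error by

$$
\mathcal E=D\int_\delta^T\sigma_t^2\,dt .
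$$

The expected excess score-entropy loss [3] equals $D(1-\frac1S)\int\mathbb E[\xi_t-1-\log\xi_t]\,dt$. It has the same order as $\mathcal E$ whenever $\mathrm{Var}\,\xi_t$ has the same order as $\sigma_t^2$. This is the case in our lower bound.

**Masking.** For $x\in\operatorname{supp}p$ and $i\notin A$, let $h_i(\cdot\mid x_A)$ be the law of token $i$ given the revealed tokens $x_A$. The network supplies a probability vector $\hat h_i(\cdot\mid x_A)$. Revealing the tokens one at a time in an order $\pi$ produces a law $q_\pi$. The standard masked sampler draws $\pi$ uniformly, so that $q=\mathbb E_\pi q_\pi$.

**Assumption 2.2 (Random denoiser errors).** The random functions $\hat h_1,\dots,\hat h_D$ are independent, and $\mathbb E\hat h_i=h_i$. The ratios $W_i(x,A)=\hat h_i(x_i\mid x_A)/h_i(x_i\mid x_A)$ satisfy

$$
\mathrm{Cov}\big(W_i(x,A),W_i(x,A')\big)\le v\,e^{-|A\triangle A'|/\ell}.
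$$

No Gaussian structure is required here. Unbiasedness forces $\hat h_i$ to vanish wherever $h_i$ does, so the sampler stays on the support of $p$.

Because $p$ is arbitrary, both assumptions allow $p$ to be the distribution that the network has learned on average. All proofs are in Appendix B.

## 3 Explaining Error Correction by Averaging

### 3.1 Redundant Transitions under Uniform Corruption

Let $Q$ be the path law of the sampler. Path-space bounds compare $Q$ with the true forward process, and so they charge for every error. We compare it instead with a forward process that makes the same errors. Let $P$ be the law of the chain that starts from $p_\delta$ and runs forward in time at rates

$$
\tilde R_t(x,y)=\frac{p_t(y)}{p_t(x)}\hat R_t(y,x).
$$

Define the local imbalance of probability flow by

$$
V_t(x)=\sum_{y\ne x}\big[\hat R_t(x,y)-\tilde R_t(x,y)\big]-\partial_t\log p_t(x).
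$$

**Lemma 3.1 (Output Error as a Path Integral).** *Under Assumption 2.1, $\mathbb EV_t(x)=0$ for all $t$ and $x$. Moreover, for each network,*

$$
\mathrm{KL}(p_\delta\|q)\le\mathbb E_P\int_\delta^TV_t(X_t)\,dt,\qquad 
\mathrm{KL}(q\|p_\delta)\le-\mathbb E_Q\int_\delta^TV_t(X_t)\,dt .
$$

If the trajectory were independent of the network, both bounds would average to zero. What remains is the correlation between the errors that steered the trajectory and the errors it meets later. This correlation is small once the trajectory has moved by more than $\ell$ tokens.

**Lemma 3.2 (Averaging Bound).** *Under Assumption 2.1, let $X$ be either of the chains $P$ and $Q$. Suppose its rates between neighbors lie in $[\alpha/S,\beta/S]$. Suppose also that each rate at time $t$ is an $(L\sigma_t/S)$-Lipschitz function of the Gaussian variable on which it depends. Then, averaging over both the network and the path,*

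$$
\Big|\mathbb E\int_\delta^TV_u(X_u)\,du\Big|\le15L\Lambda BD\iint\sigma_t\sigma_u\Big(2+\frac1u\Big)
e^{-\frac{k\alpha}{8}\min(|u-t|,\,1/\beta)}\,dt\,du .
$$

*The integral is over pairs of times such that the chain visits $t$ before $u$.*

The lemma is not a small-error expansion, and it applies when $\mathcal E$ is of order $D$. Redundant transitions enter through $\alpha$. For $\nu\le1$, they keep every rate of $P$ above $\nu/(2S)$, whatever the data.

**Theorem 3.3 (Error Correction for Arbitrary Data).** *Under Assumption 2.1, for every $p$, $S$, $\delta$ and $0\le\nu\le1$,*

$$
\mathbb E\,\mathrm{KL}(p_\delta\|q)\le15BD\iint_{\delta<t<u<T}\sigma_t\sigma_u\Big(2+\frac1u\Big)e^{-k\nu\min(u-t,1)/32}\,dt\,du .
$$

*In particular, if $\sigma_t\le\sigma$ and $b=k\nu/32>0$, then*

$$
\mathbb E\,\mathrm{KL}(p_\delta\|q)\le15B\sigma^2D\left[\frac{2T+1+\log_+(bT)}{b}+(T^2+T)e^{-b}\right].
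$$

For fixed $T$ and $B$ and large $k\nu$, the output error is a fraction $O(\log(k\nu)/(k\nu))$ of $\sigma^2D$. The constant does not depend on the data, the vocabulary or the stopping time.

The next theorem gives matching bounds. It covers both directions of KL and levels above one.

**Theorem 3.4 (The Stochasticity Tradeoff).** *Fix $S$ and $0<\delta<T$. There are constants $c,C,\tau_0>0$, depending only on $S,\delta,T$, such that the following holds for all $1\le k\le D$ and $0\le\nu\le k$. Put*

$$
\Gamma=\frac{(1+\nu)^2}{1+k\nu}.
$$

*(a) For every $p$ and every network satisfying Assumption 2.1, both $\mathbb E\,\mathrm{KL}(p_\delta\|q)$ and $\mathbb E\,\mathrm{KL}(q\|p_\delta)$ are at most $CB\,\Gamma\mathcal E$.*

*(b) Let $p$ be uniform and let $0<\eta\le\min(\frac12,\nu+\frac1k)$. There is a network satisfying Assumption 2.1 with $B=1$, with $\sigma_t=2\eta$ on an interval of length $\tau_0/(1+k\nu)$ and $\sigma_t=0$ elsewhere, for which both expected divergences are at least $c\,\Gamma\mathcal E$. For this network,*

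$$
\mathbb E\,\mathrm{TV}(q,p_\delta)\ge1-e^{-c\Gamma\mathcal E}.
$$

The denominator of $\Gamma$ reflects how quickly the sampler moves to inputs with fresh errors. The numerator reflects the amplification of each error by larger rates. For large $k$ there are four regimes.

| Stochasticity | Order of $\Gamma$ | Worst-case behavior |
|---|---|---|
| $\nu\le1/k$, including DPF | $1$ | no correction beyond a constant factor |
| $1/k\le\nu\le1$ | $1/(k\nu)$ | error falls in proportion to the redundancy |
| $\nu\asymp1$ | $1/k$ | optimal |
| $1\le\nu\le k$ | $\nu/k$ | amplification dominates |

### 3.2 Random Order under Masking

The masked sampler has no redundant transitions, but $D!$ trajectories lead to each output. The variance of their average depends on how much two trajectories overlap. For an order $\pi$, let $A_i(\pi)$ be the set of positions revealed before $i$.

**Lemma 3.5 (Overlap of Two Orders).** *Let $\pi,\pi'$ be independent uniform orders, and let $\Delta_i=|A_i(\pi)\triangle A_i(\pi')|$. If $0\le v\le k/1000$, then*

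$$
\mathbb E\prod_{i=1}^D\big(1+ve^{-\Delta_i/\ell}\big)\le\exp\big(700\,vD/k^2\big).
$$

Two orders give a token similar contexts mainly when both reveal it in the first $\ell$ steps, or both reveal it in the last $\ell$ steps. This has probability of order $1/k^2$. The lemma shows that rare pairs of nearly equal orders do not dominate the exponential moment.

**Theorem 3.6 (Error Correction by Random Order).** *Under Assumption 2.2 with $v\le k/1000$, for every $p$ and $S$, the uniform-order sampler satisfies*

$$
\mathbb E\,\mathrm{KL}(q\|p)\le\log\big(1+\mathbb E\chi^2(q\|p)\big)\le\frac{700\,vD}{k^2}.
$$

For bounded $v$ and $\ell=o(\sqrt D)$, the expected total variation error of the whole sequence therefore tends to zero. A fixed order instead pays the sum of its $D$ per-token errors.

**Remark (Systematic errors).** Suppose $\bar h_i=\mathbb E\hat h_i$ differs from $h_i$ but vanishes wherever $h_i$ does. Suppose the rest of Assumption 2.2 holds for the ratios $\hat h_i/\bar h_i$, with $0/0=1$ and $v\le\min(1,k/3000)$. Let $\bar q_\pi$ be the output of $\bar h$ in order $\pi$. Then

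$$
\log\big(1+\mathbb E\chi^2(q\|p)\big)\le\log\big(1+\mathbb E_\pi\chi^2(\bar q_\pi\|p)\big)+\frac{1050\,vD}{k^2}. \tag{3}
$$

The bias costs at most its own path-space divergence, and the random part is still corrected.

We next ask whether remasking improves on a random order. An *oblivious schedule* is a finite random sequence of moves that is independent of the network and of the sampled tokens. Each move either masks some positions or reveals one masked position using the network. The schedule starts fully masked and ends fully revealed.

**Theorem 3.7 (Limits of Remasking).** *Let $p$ be uniform on $\{\pm1\}^D$ and let $v\le1$. There is a network satisfying Assumption 2.2 such that every oblivious schedule has*

$$
\mathbb E\,\mathrm{KL}(q\|p)\ge\frac v2\sum_{i=1}^D\big(\mathbb E\,e^{-m_i/\ell}\big)^2\ge\frac{vD}{6k^2}.
$$

*Here $m_i$ is the number of other masked positions when $i$ is revealed for the last time.*

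For $v\le\min(1,k/1000)$, a single pass in random order is thus minimax optimal among oblivious schedules, up to a constant. The errors of this network depend only on the mask pattern. On it, a final sweep that resamples the tokens one by one has $m_i=0$ and raises the error to at least $vD/2$.

## 4 Codebook Order Sampling

A uniform order uses about $\log D$ nats of randomness per token. We now determine how much is needed.

**The sampler.** Fix a rate $r\ge0$. Draw a codebook of $K=\lfloor e^{rD}\rfloor$ independent uniform orders and freeze it. To generate a sample, choose one codeword uniformly and reveal the tokens in that order. The order has entropy at most $rD$, and each sample takes $D$ network evaluations. As in random coding, the codebook establishes what is achievable and is not meant to be stored in practice.

**Error per token.** Let $\varepsilon_-$ and $\varepsilon_+$ be the minimum and maximum of $\mathbb E\,\mathrm{KL}\big(\hat h_i(\cdot\mid x_A)\,\|\,h_i(\cdot\mid x_A)\big)$ over positions and contexts.

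**Theorem 4.1 (Error-Correcting Capacity).** *Let Assumption 2.2 hold with $v\le k/1000$.*

*(a) If the order is independent of the network and has entropy at most $rD$, then*
$$
\mathbb E\,\mathrm{KL}(q\|p)\ge(\varepsilon_--r)_+D .
$$

*(b) On average over the codebook, and hence for some fixed codebook,*
$$
\mathbb E\,\mathrm{KL}(q\|p)\le(\varepsilon_+-r)_+D+\sqrt{vD}+\frac{700\,vD}{k^2}+2 .
$$

*Consequently, if $\varepsilon_-=\varepsilon_+=\varepsilon$, $v$ is bounded and $k\to\infty$, the least error per token over such orders is $(\varepsilon-r)_++o(1)$.*

Below the threshold $r=\varepsilon$, each added nat of entropy removes one nat of error. Above it, the error per token vanishes in the limit.

## 5 Examples

**A complete separation from DPF.** Take the network of Theorem 3.4(b) with $\nu=0$, $k=D^{2/5}$ and $\eta=1/k$. Then $\mathcal E\asymp D^{1/5}$, and the expected total variation error of DPF tends to one. On the same network, part (a) shows that the sampler with $\nu=1$ has expected KL error $O(D^{-1/5})$. Redundant transitions alone take the limiting total variation error from one to zero.

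**A linear error that disappears.** Take the network of Theorem 3.7 with $v=\frac14$ and $\ell=1$. It predicts $(\frac34,\frac14)$ or $(\frac14,\frac34)$ whenever the truth is $(\frac12,\frac12)$. Every fixed order has KL error about $0.13D$. A uniform order has expected KL error $O(1/D)$.

**The variance threshold.** Let $p$ be uniform on $[S]^D$, and let each prediction be a point mass at an independent uniform symbol. The cross-entropy loss is infinite, but Assumption 2.2 holds with $\ell=1$ and $v=S-1$. If $S=o(D)$, Theorem 3.6 gives $\mathbb E\,\mathrm{TV}(q,p)\to0$. In the other direction, every output agrees in at least one position with the prediction made from the fully masked input. This gives $\mathrm{TV}(q,p)\ge1-D/S$. So for $\ell=1$, correction stops when $v$ is of order $k$.

**Relation to reported experiments.** In [1], DPF plateaus at a worse image quality than the stochastic sampler, while added remasking degrades a masked language model. These observations agree qualitatively with Theorems 3.4 and 3.7. We have not tested our assumptions on those networks, and the image models use a different corruption process.

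## 6 Related Work

**Error Correction in Discrete Diffusion.** The closest work is [1]. Zhou, Wu and Zanette [8] derive a related recursion for remasking, with a contraction ratio and an additive denoising error. Webb et al. [9] show that errors add when the unmasking order is a function of the revealed tokens. Averaging a model over orders goes back to Uria, Murray and Larochelle [10], and the mutual information between order and output is used to measure diversity in [11]. Theorems 3.6 and 4.1 quantify how much error this averaging removes.

**Beyond Path-Space Bounds.** For Gaussian diffusion, Cao et al. [12] compare deterministic and stochastic samplers to leading order in the score error. Giapitzakis et al. [13] reduce the accumulation of worst-case errors under Poincaré-type conditions. Their bound retains an additive term of the order of the integrated loss. Khelifa, Turner and Venkataramanan [14] bound the sampling error by the gradient component of the score error, and our $V_t$ is a discrete counterpart of their weighted divergence. Random score errors are modeled by a stochastic PDE in [15] and by an effective white noise in [16]. We are not aware of earlier matching bounds for a frozen random network and arbitrary data when the total error is of order $D$.

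**Techniques.** The likelihood identity behind Lemma 3.1 is a standard forward–backward relation [17], used for discrete samplers in [18]. Lemma 3.2 resembles the Green–Kubo formula and uses Gaussian integration by parts. Theorem 3.6 follows the second-moment method for directed polymers [19]. Fill and Pemantle [20] counted exact intersections of monotone paths in the hypercube, and Lemma 3.5 treats approximate intersections at every scale. The random-codebook step in Theorem 4.1 is the classical soft-covering argument [21, 22]. It needs Theorem 3.6 to show that the covered distribution is close to the data.

## 7 Conclusion

For rough and unbiased random errors, stochasticity corrects the model without any mixing assumption on the data. We determined the worst-case tradeoff for redundant transitions, the optimal rate for oblivious masking schedules, and the exchange rate between order entropy and model error.

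The results average over networks. They do not address adversarial errors, parallel decoding or time discretization, and the constants in Theorem 3.4 depend on the vocabulary and the time interval. It remains to measure how much of the error of a trained network is of this kind. Comparing independently trained networks on nearby inputs would give an estimate of $\ell$.

## Appendix A. Probabilistic Background

**Perturbing a Markov chain.** Consider two finite chains with the same initial law, bounded rates $b_t$ and $b'_t$, and marginals $\mu_t$ and $\mu'_t$. Let $K_{t,u}$ be the transition kernel of the first. Differentiating $\mu'_tK_{t,u}$ in $t$ gives

$$
\mu'_u(z)-\mu_u(z)=\int^u\sum_{x\ne y}\mu'_t(x)\,(b'_t-b_t)(x,y)\,\big[K_{t,u}(y,z)-K_{t,u}(x,z)\big]\,dt. \tag{4}
$$

**Gaussian covariances.** Let $\gamma$ be standard Gaussian with density $\varrho$, and let $F$ and $g$ be Lipschitz. Hoeffding's identity reads

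$$
\mathrm{Cov}(F(\gamma),g(\gamma))=\iint F'(a)\,g'(b)\,\mathrm{Cov}(\mathbf 1_{\gamma>a},\mathbf 1_{\gamma>b})\,da\,db .
$$

The kernel is nonnegative, and its integral over $b$ is $\mathrm{Cov}(\mathbf 1_{\gamma>a},\gamma)=\varrho(a)$. Therefore

$$
|\mathrm{Cov}(F(\gamma),g(\gamma))|\le\mathrm{Lip}(g)\,\mathbb E|F'(\gamma)|. \tag{5}
$$

If $\gamma,\gamma'$ are jointly Gaussian and standard with correlation $\rho\ge0$, every term in the Hermite expansion of $\mathrm{Cov}(g(\gamma),g(\gamma'))$ is nonnegative. Keeping the first term gives

$$
\mathrm{Cov}(g(\gamma),g(\gamma'))\ge\rho\,(\mathbb Eg'(\gamma))^2. \tag{6}
$$

**Random bijections.** We use the permanent inequality of Carlen, Lieb and Loss [23] in the following form. If $\psi$ is a uniform bijection between two sets of size $n$ and the functions $F_a$ are nonnegative, then

$$
\mathbb E\prod_aF_a(\psi(a))\le\prod_a\Big(\frac1n\sum_bF_a(b)^2\Big)^{1/2}. \tag{7}
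$$

## Appendix B. Theoretical Results

### B.1 Upper Bounds for Uniform Corruption

**Proof of Lemma 3.1 (Output Error as a Path Integral).**

*The imbalance has mean zero.* Since $f_\nu(u)=u-(1-\nu)\min(u,1)$ and $\mathbb E\xi=1$, neighbors $x,y$ satisfy

$$
p_t(x)\,\mathbb E\hat R_t(x,y)=\tfrac1S\big[p_t(y)-(1-\nu)\,\mathbb E\min(p_t(y)\xi,\,p_t(x))\big].
$$

Log-symmetry gives $\mathbb E\min(a\xi,b)=\mathbb E\min(a,b\xi)$, so the last term is symmetric in $x$ and $y$. It follows that

$$
p_t(x)\,\mathbb E\big[\hat R_t(x,y)-\tilde R_t(x,y)\big]=\tfrac1S\big(p_t(y)-p_t(x)\big).
$$

The sum of the right side over the neighbors $y$ is $\partial_tp_t(x)$. Hence $\mathbb EV_t(x)=0$.

*The likelihood ratio.* Fix the network. Consider a path that visits $x_0,\dots,x_n$ and jumps at times $t_1<\dots<t_n$. Its densities under $P$ and $Q$ are

$$
p_\delta(x_0)\prod_m\tilde R_{t_m}(x_{m-1},x_m)\,e^{-\int\sum_y\tilde R_t(X_t,y)dt}
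\quad\text{and}\quad
p_T(x_n)\prod_m\hat R_{t_m}(x_m,x_{m-1})\,e^{-\int\sum_y\hat R_t(X_t,y)dt}.
$$

They vanish together. The ratio of the $m$-th jump factors is $p_{t_m}(x_m)/p_{t_m}(x_{m-1})$, and

$$
\log\frac{p_T(x_n)}{p_\delta(x_0)}=\sum_m\log\frac{p_{t_m}(x_m)}{p_{t_m}(x_{m-1})}+\int_\delta^T(\partial_t\log p_t)(X_t)\,dt .
$$

Thus $\log(dP/dQ)=\int_\delta^TV_t(X_t)\,dt$. The laws of $X_\delta$ under $P$ and $Q$ are $p_\delta$ and $q$, so data processing gives both inequalities. ∎

**Proof of Lemma 3.2 (Averaging Bound).** Write $\mu_t$ and $K_{t,u}$ for the marginals and kernels of the chain given the network. The initial law does not depend on the network.

*Step 1: The chain leaves a correlation length.* Start the chain from a state $w$. When its distance from $w$ is $n$, the distance increases at rate at least $(D-n)\alpha(S-1)/S\ge(D-n)\alpha/2$. It decreases at rate at most $n\beta/S\le n\beta/2$.

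We can therefore couple the distance to stay above the birth–death chain with rates $(D-n)\alpha/2$ and $n\beta/2$, started from zero. Whenever the two are equal, match each birth of the lower chain with an increase of the distance, and each decrease of the distance with a death.

The birth–death chain is a sum of $D$ independent two-state chains. After time $h$ it is binomial, with success probability

$$
\theta_h=\frac\alpha2\int_0^he^{-(\alpha+\beta)s/2}\,ds\ge\frac\alpha2\int_0^he^{-\beta s}\,ds\ge\frac\alpha4\min(h,1/\beta).
$$

Since $1-e^{-1/\ell}\ge1/(2\ell)$, for every network and every $w$ we obtain

$$
\sum_zK_{t,u}(w,z)\,e^{-d(w,z)/\ell}\le\Big(1-\frac{\theta_{|u-t|}}{2\ell}\Big)^D\le m(t,u):=e^{-\frac{k\alpha}8\min(|u-t|,1/\beta)}. \tag{8}
$$

*Step 2: Decomposing the imbalance.* Up to a nonrandom term, $V_u(z)=\sum_{e\ni z}g_e(G_u(e))$, where $e$ ranges over the directed edges into and out of $z$. The function $g_e$ has Lipschitz constant at most $\Lambda\sigma_us_u(z,z')/S$ for an outgoing edge $(z,z')$, and at most $\Lambda\sigma_u/S$ for an incoming edge. By (1), for each position $j$,

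$$
\sum_{e\ni z\text{ at position }j}\mathrm{Lip}(g_e)\le\Lambda\sigma_u(2+1/u). \tag{9}
$$

Because $\mathbb EV_u(z)=0$,

$$
\mathbb EV_u(X_u)=\sum_z\sum_{e\ni z}\mathrm{Cov}\big(\mu_u(z),\,g_e(G_u(e))\big). \tag{10}
$$

*Step 3: Bounding one covariance.* Let $\gamma=G_u(e)$. Decompose the whole Gaussian family as $G=G^\perp+\gamma\kappa$, where $\kappa$ lists the correlations with $\gamma$ and $G^\perp$ is independent of $\gamma$. Let $\kappa_t(x,y)$ be the entry of $\kappa$ for the variable that controls the rate from $x$ to $y$.

With $G^\perp$ fixed, this rate is Lipschitz in $\gamma$ with constant $L\sigma_t|\kappa_t(x,y)|/S$. By (4), all marginals are Lipschitz in $\gamma$, and almost everywhere

$$
|\partial_\gamma\mu_u(z)|\le\int\frac{L\sigma_t}S\sum_x\sum_i\sum_{y\sim_ix}\mu_t(x)\,|\kappa_t(x,y)|\sum_{w\in\{x,y\}}K_{t,u}(w,z)\,dt, \tag{11}
$$

where $t$ ranges over the times before $u$. Apply (5) conditionally on $G^\perp$. The covariance in (10) is then at most $\mathrm{Lip}(g_e)$ times the expectation of (11), in absolute value.

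*Step 4: Summing.* Suppose $x\sim_iy$ and $e$ is at position $j$. For $w\in\{x,y\}$, the source of the edge that controls the rate is within distance one of $w$. The source of $e$ is within distance one of $z$. As $\ell\ge1$,

$$
|\kappa_t(x,y)|\le\exp(2)\,B_{ij}\exp(-d(w,z)/\ell).
$$

Sum over $e$ using (9) and $\sum_jB_{ij}\le B$, and then over $z$ using (8). There are two choices of $w$ and fewer than $DS$ neighbors $y$, and $\sum_x\mu_t(x)=1$. This gives

$$
|\mathbb EV_u(X_u)|\le2\exp(2)\,L\Lambda BD\,\sigma_u(2+1/u)\int\sigma_t\,m(t,u)\,dt .
$$

Integrating over $u$ and using $2\exp(2)<15$ completes the proof. ∎

**Proof of Theorem 3.3 (Error Correction for Arbitrary Data).** For $\nu\le1$ we have $\Lambda=1$ and $\nu u\le f_\nu(u)\le u$. With $s=s_t(x,y)$ and $\xi=\varphi_t(G_t(y,x))$, the rates of $P$ satisfy

$$
S\tilde R_t(x,y)=s\,f_\nu(\xi/s)\in[\nu\xi,\xi]\subset[\nu/2,2].
$$

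This expression is $1$-Lipschitz in $\xi$. Lemmas 3.1 and 3.2 with $L=1$, $\alpha=\nu/2$ and $\beta=2$ give the first bound, since $\min(h,\frac12)\ge\frac12\min(h,1)$.

For the second bound, note that

$$
\int_0^ue^{-b\min(h,1)}\,dh\le\min(u,1/b)+ue^{-b}.
$$

Multiply by $2+1/u$ and integrate over $u\in(0,T)$. ∎

**Proof of Theorem 3.4(a).** By (1), all scores on $[\delta,T]$ lie in $[1/M,M]$, where $M=S(1+1/\delta)$. We also have $\nu\min(u,1)\le f_\nu(u)\le\Lambda u$. Hence both $P$ and $Q$ satisfy Lemma 3.2 with

$$
L=\Lambda M,\qquad\alpha=\frac\nu{2M},\qquad\beta=2\Lambda M .
$$

Use $2+1/u\le2+1/\delta$ and $\sigma_t\sigma_u\le(\sigma_t^2+\sigma_u^2)/2$. Both expected divergences are then at most

$$
CB\Lambda^2\mathcal E\int_0^Te^{-ck\nu\min(h,1/\Lambda)}\,dh\le CB\Lambda^2\mathcal E\,\min\Big\{T,\ \frac1{ck\nu}+Te^{-ck\nu/\Lambda}\Big\}.
$$

For $\nu\le1$ the minimum is $O(1/(1+k\nu))$. For $1\le\nu\le k$ the same holds, because $e^{-ck}=O(k^{-2})$ and $k\nu\le k^2$. Finally, $\Lambda\le1+\nu$. ∎

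### B.2 Lower Bound for Uniform Corruption

**Proof of Theorem 3.4(b).** We construct a test that distinguishes $q$ from the uniform law $p=p_\delta$. Until the last step, $c$ and $C$ depend only on $S$. Put

$$
\tau=\frac{\tau_0}{1+k\nu},\qquad a=(1+\nu)\eta,\qquad\lambda=\nu+\eta,
$$

where $\tau_0\le\min(\frac12,T-\delta)$ will be chosen small. The restriction on $\eta$ gives

$$
a\le\lambda,\qquad k\lambda\tau\le2\tau_0\le1. \tag{12}
$$

*Step 1: The network.* Let $\log\xi$ have density proportional to $e^{-w/2}$ on $[-\eta,\eta]$. The substitution $w\mapsto-w$ shows that $\xi$ is log-symmetric. Let $\varphi$ be the increasing map that sends a standard Gaussian to $\xi$. Then

$$
\varphi'=4\sinh(\eta/2)\,\varphi^{3/2}\varrho,\qquad\text{so}\qquad0.9\,\eta\varrho\le\varphi'\le2\eta .
$$

Use $\varphi_t=\varphi$ on $[\delta,\delta+\tau]$ and $\varphi_t=1$ elsewhere.

For each position $i$ and symbol $j$, let $G_{i,j}$ be an independent centered Gaussian field on $[S]^D$ with covariance $e^{-d(x,x')/\ell}$. This is a valid covariance because it is a product of one-token covariances. For $x\sim_iy$, set $G_t(x,y)=G_{i,y_i}(x)$. Assumption 2.1 holds with $B=1$.

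The state $X_{\delta+\tau}$ is uniform and independent of the network. From then on, token $i$ jumps to a different symbol $j$ at rate $g(G_{i,j}(x))$, where $g=f_\nu\circ\varphi/S$. We have

$$
0\le g\le2\lambda/S,\qquad\sup g-\inf g\le a,\qquad\mathbb Eg'(\gamma)\ge ca .
$$

For the last inequality, $\Pr(\xi<1)=1/(1+e^{-\eta/2})\in(0.5,0.6)$, so $\varphi$ crosses one at a point of $(0,1)$. The slope of $f_\nu$ is $\nu$ below the crossing and $1$ above it.

Define $Z_i(x)=\big(g(G_{i,1}(x))-\mathbb Eg(\gamma)\big)/a$. These fields are independent over $i$, centered, and bounded by one in absolute value. By (6), there is $c_1\in(0,1]$, depending only on $S$, such that

$$
\mathbb E\,Z_i(x)Z_i(x')\ge c_1e^{-d(x,x')/\ell}. \tag{13}
$$

*Step 2: The test.* For $0<\theta\le\frac12$, let

$$
\Phi(x)=\prod_i\big(1+\theta Z_i(x)\mathbf 1_{x_i\ne1}\big).
$$

Since $(1+u)^{-1}\le1-u+2u^2$ for $|u|\le\frac12$,

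$$
\mathbb E\,\mathbb E_p\Phi^{-1}\le e^{2\theta^2D}. \tag{14}
$$

To bound $\mathbb E\,\mathbb E_q\Phi$, consider the joint law of the network and the path on $[\delta,\delta+\tau]$. The path density factors over the pairs $(i,j)$, so the fields remain independent given the path. The conditional law of $G_{i,1}$ is its prior reweighted by

$$
w_i=e^{-Y_i}\prod g\big(G_{i,1}(x)\big),\qquad Y_i=a\int_\delta^{\delta+\tau}\mathbf 1_{X_t^i\ne1}\,Z_i(X_t)\,dt .
$$

The product runs over the jumps of token $i$ to symbol $1$, and $x$ is the state from which the jump is made.

Put $z_i=\mathbf 1_{X_\delta^i\ne1}\,\mathbb E[Z_i(X_\delta)\mid\text{path}]$. Then

$$
\mathbb E\,\mathbb E_q\Phi=\mathbb E\prod_i(1+\theta z_i)\le\mathbb E\exp\Big(\theta\sum_iz_i\Big). \tag{15}
$$

*Step 3: Conditional means.* Let $n_i$ be the number of jumps of token $i$ in the window, and let $N=\sum_in_i$.

Suppose first that $n_i\le1$ and $X^i_\delta\ne1$. Then token $i$ never jumps to symbol $1$, so $w_i=e^{-Y_i}$. Hold the path fixed and take expectations under the prior. Since $Y_i$ is centered and $|Y_i|\le a\tau\le1$,

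$$
z_i=\frac{\mathbb E[Z_i(X_\delta)e^{-Y_i}]}{\mathbb E e^{-Y_i}}\le-\mathbb E[Z_i(X_\delta)Y_i]+Ca^2\tau^2 .
$$

By (13), $\mathbb E[Z_i(X_\delta)Y_i]\ge0$. If $n_i=0$, it is at least $c_1a\tau e^{-N/\ell}$, because $d(X_t,X_\delta)\le N$.

Suppose next that $n_i\ge2$. We claim that $|z_i|\le Cn_ia/\lambda$.

- If $\nu\le\eta$, then $a/\lambda\ge\frac12$, and the claim follows from $|z_i|\le1$.
- If $\nu>\eta$, then $\inf g\ge\lambda/(4S)$. By (12), the oscillation of $\log w_i$ is at most $\omega=4Sn_ia/\lambda+2a\tau\le Cn_ia/\lambda$. Since $Z_i$ is centered and bounded by one, $|z_i|\le\min(1,e^\omega-1)\le2\omega$.

Let $U_0$ count the positions with $X^i_{\delta+\tau}\ne1$, and let $U$ count those among them with $n_i=0$. Then $U\ge U_0-N$, and

$$
Ue^{-N/\ell}\ge U-kN\ge U_0-2kN .
$$

Combining the cases gives

$$
\sum_iz_i\le-c_1a\tau\,(U_0-2kN)+Ca^2\tau^2D+C\frac a\lambda\sum_in_i\mathbf 1_{n_i\ge2}. \tag{16}
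$$

*Step 4: The exponential moment.* Each token has total jump rate at most $2\lambda$. Construct the chain by thinning independent Poisson clocks. Then $n_i\le J_i$, where the $J_i$ are independent Poisson variables with mean $2\lambda\tau$, independent of $X_{\delta+\tau}$. By (16), $\sum_iz_i\le\sum_iH_i$, where the variables

$$
H_i=-c_1a\tau\mathbf 1_{X^i_{\delta+\tau}\ne1}+2c_1ak\tau J_i+Ca^2\tau^2+C\frac a\lambda J_i\mathbf 1_{J_i\ge2}
$$

are independent and identically distributed.

We have $\mathbb E[J_i\mathbf 1_{J_i\ge2}]\le(2\lambda\tau)^2$. Together with (12), this gives

$$
\mathbb EH_i\le a\tau\,(-c_1/2+C\tau_0)\le-c_1a\tau/4
$$

once $\tau_0$ is small enough. By (12) again, $|H_i|\le C(1+J_i)$, so $\mathbb E[H_i^2e^{|H_i|}]\le C$. A second-order expansion in (15) now yields

$$
\mathbb E\,\mathbb E_q\Phi\le\exp\big(D(-c_1\theta a\tau/4+C\theta^2)\big). \tag{17}
$$

*Step 5: From the test to divergences.* Let $\mathrm{BC}=\sum_x\sqrt{p(x)q(x)}$. Take $\theta$ to be a small constant multiple of $a\tau$. Two applications of Cauchy–Schwarz, with (14) and (17), give

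$$
\mathbb E\,\mathrm{BC}\le\big(\mathbb E\,\mathbb E_q\Phi\cdot\mathbb E\,\mathbb E_p\Phi^{-1}\big)^{1/2}\le e^{-ca^2\tau^2D}.
$$

Here $\mathcal E=4\eta^2\tau D$, so $a^2\tau^2D=\tau_0\Gamma\mathcal E/4$. Total variation is at least $1-\mathrm{BC}$, and both KL divergences are at least $-2\log\mathrm{BC}$. Taking expectations and applying Jensen's inequality completes the proof. ∎

### B.3 Masking

**Proof of Lemma 3.5 (Overlap of Two Orders).** Expanding the product gives $\sum_{m\ge0}v^mE_m$, where

$$
E_m=\sum_{|I|=m}\mathbb E\exp\Big(-\frac1\ell\sum_{i\in I}\Delta_i\Big).
$$

Let $a_i$ and $b_i$ be the ranks of position $i$ in the two orders. Then $\Delta_i$ counts the positions $j$ with $(a_j-a_i)(b_j-b_i)<0$. Also $\Delta_i\ge|a_i-b_i|$, because the two sets have sizes $a_i-1$ and $b_i-1$.

*Step 1: Conditioning on $I$.* Fix $I$ of size $m\ge1$, and put $L=\max(\ell,m)$ and $n=D-m$. Condition on $(a_i,b_i)_{i\in I}$. The other positions define a uniform bijection $\psi$ from the $n$ unused ranks of the first order to those of the second. For unused ranks $a,b$, let

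$$
N(a,b)=\#\{i\in I:(a-a_i)(b-b_i)<0\}\le L .
$$

Then $\sum_{i\in I}\Delta_i\ge\sum_aN(a,\psi(a))$. Averaging the two lower bounds gives

$$
\sum_{i\in I}\Delta_i\ge\frac12\sum_{i\in I}|a_i-b_i|+\frac12\sum_aN(a,\psi(a)). \tag{18}
$$

*Step 2: The remaining positions.* Suppose $n\ge1$. For $0\le N\le L$ we have $e^{-N/\ell}\le e^{-N/L}\le1-N/(2L)$. Inequality (7) therefore gives

$$
\mathbb E_\psi\exp\Big(-\frac1{2\ell}\sum_aN(a,\psi(a))\Big)\le\exp\Big(-\frac1{4Ln}\sum_{a,b}N(a,b)\Big).
$$

Let $\alpha_i$ and $\beta_i$ count the unused ranks below $a_i$ and $b_i$, respectively, and let $t(a)=\min(a-1,D-a)$. Then

$$
\sum_{a,b}N(a,b)=\sum_{i\in I}\big[\alpha_i(n-\beta_i)+(n-\alpha_i)\beta_i\big]\ge n\sum_{i\in I}\min(\alpha_i,n-\alpha_i)\ge n\sum_{i\in I}\big(t(a_i)-L\big).
$$

By (18), the conditional expectation of $\exp(-\sum_{i\in I}\Delta_i/\ell)$ is at most

$$
\prod_{i\in I}e^{1/4}\,e^{-t(a_i)/(4L)}\,e^{-|a_i-b_i|/(2\ell)} .
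$$

This bound also holds for $n=0$, since then $t(a_i)\le L$.

*Step 3: Summing over ranks.* Geometric series give

$$
\sum_{a=1}^De^{-t(a)/(4L)}\le10L,\qquad\sum_{b=1}^De^{-|a-b|/(2\ell)}\le5\ell .
$$

Each assignment of ranks to $I$ has probability $(D)_m^{-2}$, where $(D)_m=D!/(D-m)!\ge(D/e)^m$. Since $50e^{1/4}<65$,

$$
E_m\le\binom Dm\frac{(65\ell L)^m}{(D)_m^2}\le\frac1{m!}\Big(\frac{180\,\ell L}D\Big)^m .
$$

The terms with $m\le\ell$ contribute at most $\exp(180v\ell^2/D)$ to $\sum_mv^mE_m$.

For $m>\ell$ we have $m\ge2$, and $m^m/m!\le e^m$ gives $v^mE_m\le(500v/k)^m$. Since $500v/k\le\frac12$, these terms sum to at most $500v/k\le500v\ell^2/D$.

The total is at most $\exp(680v\ell^2/D)$, and $\ell^2/D=D/k^2$. ∎

**Proof of Theorem 3.6 (Error Correction by Random Order).** The chain rule for $p$ holds in every order. For $x\in\operatorname{supp}p$, it follows that

$$
\frac{q(x)}{p(x)}=\mathbb E_\pi\prod_iW_i(x,A_i(\pi)).
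$$

Square this identity and average over the network. Independence across positions gives

$$
\mathbb E\Big(\frac{q(x)}{p(x)}\Big)^2=\mathbb E_{\pi,\pi'}\prod_i\mathbb E\big[W_i(x,A_i(\pi))\,W_i(x,A_i(\pi'))\big]\le\mathbb E_{\pi,\pi'}\prod_i\big(1+ve^{-\Delta_i/\ell}\big).
$$

The inequality can be applied factor by factor because every factor is nonnegative. Average over $x\sim p$ and apply Lemma 3.5. The KL bound follows from $\mathrm{KL}\le\log(1+\chi^2)$ and Jensen's inequality.

To prove (3), repeat the calculation with the additional factor $\bar q_\pi(x)\bar q_{\pi'}(x)/p(x)^2$. Apply Cauchy–Schwarz over $(\pi,\pi')$, and use $(1+u)^2\le1+3u$ for $0\le u\le1$. This gives

$$
\mathbb E\Big(\frac{q(x)}{p(x)}\Big)^2\le\mathbb E_\pi\Big(\frac{\bar q_\pi(x)}{p(x)}\Big)^2\cdot\Big(\mathbb E\prod_i\big(1+3ve^{-\Delta_i/\ell}\big)\Big)^{1/2}.
$$

Average over $x\sim p$ and apply Lemma 3.5 with $3v$ in place of $v$. ∎

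**Proof of Theorem 3.7 (Limits of Remasking).** Take independent signs $\zeta_i$ with mean zero and $\zeta_{ij}$ with mean $e^{-1/\ell}$. For $y\in\{\pm1\}$, define

$$
\hat h_i(y\mid x_A)=\frac12\Big(1+\sqrt v\,y\,\zeta_i\prod_{j\notin A\cup\{i\}}\zeta_{ij}\Big).
$$

Assumption 2.2 holds, with equality in the covariance bound.

The output token $X_i$ is the one drawn at the last reveal of $i$. Since the schedule is oblivious,

$$
\mathbb E\big[\zeta_i\,\mathbb E_qX_i\big]=\sqrt v\;\mathbb E\,e^{-m_i/\ell}.
$$

Because $p$ is a product measure, $\mathrm{KL}(q\|p)$ is at least the sum of the one-token divergences. By Pinsker's inequality, this sum is at least $\frac12\sum_i(\mathbb E_qX_i)^2$. Cauchy–Schwarz over the network gives the first inequality.

Every position that is masked at the last reveal of $i$ has its own last reveal later. The position whose last reveal is $j$-th from the end therefore has $m_i\le j-1$. Hence

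$$
\sum_ie^{-m_i/\ell}\ge\sum_{j=0}^{D-1}e^{-j/\ell}\ge(1-e^{-1})\,\ell .
$$

Cauchy–Schwarz over $i$ gives the lower bound $v(1-e^{-1})^2\ell^2/(2D)\ge vD/(6k^2)$. ∎

**Proof of Theorem 4.1 (Error-Correcting Capacity).**

*Converse.* Fix an order $\pi$. By the chain rule, $\mathrm{KL}(q_\pi\|p)$ is the sum of the expected KL errors of its $D$ predictions. The context used for position $i$ depends only on the functions $\hat h_j$ of earlier positions and on their sampling randomness. It is therefore independent of $\hat h_i$, and $\mathbb E\,\mathrm{KL}(q_\pi\|p)\ge\varepsilon_-D$.

For each fixed network,

$$
\mathrm{KL}(q\|p)=\mathbb E_\pi\mathrm{KL}(q_\pi\|p)-I(\pi;X)\ge\mathbb E_\pi\mathrm{KL}(q_\pi\|p)-rD .
$$

Averaging over the network and using $\mathrm{KL}\ge0$ proves (a).

*Achievability.* Let $q_*$ be the output law of the uniform-order sampler. Draw the network, a uniform order $\pi$, and $X\sim q_\pi$. Put

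$$
Y=\frac{q_\pi(X)}{p(X)},\qquad Z=\frac{q_*(X)}{p(X)} .
$$

By symmetry, we may take $\pi$ to be the selected codeword. Jensen's inequality over the other $K-1$ codewords gives

$$
\mathbb E\,\mathrm{KL}(q\|p)\le\mathbb E\log\Big(\frac YK+Z\Big)\le\mathbb E(\log Y-\log K)_++\log(1+\mathbb EZ). \tag{19}
$$

Since $\mathbb EZ=1+\mathbb E\chi^2(q_*\|p)$, Theorem 3.6 bounds the last term by $\log2+700vD/k^2$.

Next, $\log Y$ is the sum of the $D$ increments $\log W_i(X,A_i(\pi))$. Condition on $\pi$, on the earlier tokens, and on the functions $\hat h_j$ of the earlier positions. The function $\hat h_i$ still has its prior law, so the next increment has mean at most $\varepsilon_+$.

Write $W(y)$ for the ratio $\hat h_i/h_i$ at symbol $y$ in the current context $x_A$. The conditional second moment of the increment is

$$
\sum_yh_i(y\mid x_A)\,\mathbb E\big[W(y)\log^2W(y)\big]\le\sum_yh_i(y\mid x_A)\,\mathbb E\big(W(y)-1\big)^2\le v,
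$$

where we used $w\log^2w\le(w-1)^2$. Thus $\log Y$ is at most $\varepsilon_+D$ plus a centered martingale with variance at most $vD$. As $\log K\ge rD-\log2$,

$$
\mathbb E(\log Y-\log K)_+\le(\varepsilon_+-r)_+D+\log2+\sqrt{vD}.
$$

Substituting into (19) proves (b). The final statement follows on dividing by $D$, since $D\ge k\to\infty$. ∎
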